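\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}

\begin{document}

\title{A short convergence proof for the least-squares null control\\
of weakly superlinear 1D heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2021, Lemoine and M\"unch constructed null controls for the one-dimensional equation
$\partial_t y-\partial_{xx}y+g(y)=f1_\omega$, with $g(0)=0$ and data in $H^1_0$, by a least-squares
algorithm converging with order $1+p$. They assume that
$|g'(r)|\le\alpha+\beta\ln^{3/2}(1+|r|)$ with $\beta$ small and that $g'$ is H\"older continuous with
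exponent $p\in[0,1]$. We give a short proof of their theorem. For the same Carleman parameters, the full
Newton step halves the residual from the first iteration on, so that a single induction replaces the
analysis of the line search. The condition on $\beta$ is relaxed, and the H\"older assumption serves only
for the order. The cost which selects the controls is the one associated with their variational
formulation. The cost printed in their paper differs from it by a scaling factor. We treat that cost too,
under their assumptions if $p>0$, and with the second Carleman parameter large in terms of
$\|g'\|_\infty$ if $p=0$.
\end{abstract}

\textbf{AMS Classifications:} 35K58, 93B05, 49M15.

\textbf{Keywords:} Semilinear heat equation, Null controllability, Least-squares method, Newton method.

\section{Introduction}

Fix $T>0$ and a non-empty open set $\omega\subset\subset\Omega=(0,1)$, and write $Q_T=\Omega\times(0,T)$,
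$q_T=\omega\times(0,T)$, $\Sigma_T=\partial\Omega\times(0,T)$. Throughout, $u_0\in H^1_0(\Omega)$ and
$g\in C^1(\R)$ with $g(0)=0$. We wish to compute a control $f\in L^2(q_T)$ for which the solution of
\begin{equation}\label{NL}
\left\{\begin{aligned}
&\partial_t y-\partial_{xx}y+g(y)=f1_\omega\quad\text{in }Q_T,\\
&y=0\ \text{ on }\Sigma_T,\qquad y(\cdot,0)=u_0\ \text{ in }\Omega
\end{aligned}\right.
\end{equation}
exists on $[0,T]$ and vanishes at time $T$.

Fern\'andez-Cara and Zuazua \cite{FCZ} proved that such controls exist when $g(r)=o(|r|\ln^{3/2}|r|)$ at
infinity and $g'$ obeys a polynomial bound. For the family $g(r)=a\,r\ln^\gamma(2+|r|)$, existence is now
known for $1<\gamma<2$ by Le Balc'h \cite{LB} and for $\gamma=2$ by Chorfi, Et-Tahri and Maniar
\cite{CEM}. These proofs rely on compactness and provide no convergent algorithm. Lemoine and M\"unch
\cite{LM}, extending their work with Mar\'in-Gayte \cite{LMM} on bounded $g'$, gave one under the
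hypotheses
\begin{gather}
|g'(r)|\le\psi(r):=\alpha+\beta\ln^{3/2}(1+|r|)\quad\forall r\in\R,\tag{$\mathbf H_2$}\label{H2}\\
|g'(a)-g'(b)|\le[g']_p\,|a-b|^p\quad\forall a,b\in\R.\tag{$\overline{\mathbf H}_p$}\label{Hp}
\end{gather}
Here $\alpha,\beta\ge0$ and $p\in[0,1]$. For $p=0$, \eqref{Hp} means that $g'$ is bounded, and
$[g']_0:=2\|g'\|_\infty$. Their algorithm, recalled in Section \ref{sec:LS}, starts from a controlled
solution of the linear heat equation and minimizes a weighted norm of the residual of \eqref{NL} along
successive Newton directions. The weights depend on a Carleman parameter $s\ge s_0$. In the next
statement, $c$ is the constant \eqref{defc}, $C(p)=1$ for $p>0$, and $C(0)\ge1$ is a large constant.

\begin{theorem}[{\cite[Theorem 3]{LM}}]\label{thLM}
Assume \eqref{H2}, \eqref{Hp} and $2cC(p)\beta^{2/3}<1$. Let $M_0$ be large enough in terms of the data
and let $s=\max(C(p)\psi(M_0)^{2/3},s_0)$. Then the least-squares sequence $(y_k,f_k)$ converges in the
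weighted space $\A(s)$ to a null controlled solution of \eqref{NL}. It does so at least linearly, and
with order at least $1+p$ from some index on.
\end{theorem}

The proof in \cite{LM} is a damped Newton analysis. The H\"older condition gives a majorant of the
residual along the search line, which is minimized in two regimes, according to the size of the residual.
This bounds the sum of the residuals by the square of the first one, and that bound is then played
against the dependence of the weights on $s$. The case $p=0$ is handled separately.

We show that the damped regime can be dispensed with. If $|g'|\le s^{3/2}$ on the range of the iterates,
the Taylor remainder of a full Newton step $Y$ is at most $2s^{3/2}|Y|$, however large $Y$ is. On the
other hand, the Carleman estimate bounds the weighted norm of $Y$ by $\frac14s^{-3/2}$ times that of the
residual. Every step therefore halves the residual, and the iterates remain of size $O(e^{cs})$. On that
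range $|g'|\le s^{3/2}$ does hold for large $s$, provided that $c\beta^{2/3}<1$. This gives Theorem
\ref{main} below, which contains Theorem \ref{thLM} (see Remark \ref{rem:s}). Apart from the standard
$L^2$ theory of the heat equation, we use only the Carleman estimate of \cite{BEG} for the operator
$\partial_t+\partial_{xx}$, which is also the starting point of \cite{LM}.

One point in the definition of the algorithm needs care. The Newton directions are selected by a
quadratic cost. In \cite{LM} they are constructed from a variational problem whose cost is \eqref{J}
below, but the cost is printed without the factor in front of the control. The estimate stated for it is
false as printed (see Section \ref{sec:comments}). We therefore read Theorem \ref{thLM} with the cost
\eqref{J}. Theorem \ref{unscaled} deals with the printed cost. It requires nothing more than \cite{LM}
if $p>0$. If $p=0$, it requires the second Carleman parameter to be large in terms of $\|g'\|_\infty$.

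Using the factor $s^{-3/2}$ to obtain a contraction is not a new idea. It appears in
\cite[Section 5]{LM}, for bounded $g'$ and for the Picard iteration in which $g(y_k)$ is a source term;
the treatment of $p=0$ in that paper also rests on it. Ervedoza, Lemoine and M\"unch \cite{ELM} extended
the Picard argument to logarithmic growth and to higher dimensions. Their paper is the closest to ours,
but it concerns another sequence, for which it gives a linear rate. For inverse problems, Carleman
weights have been used to make Newton's method converge globally, see \cite{ALNK}. Our duality argument
is that of Fursikov and Imanuvilov \cite{FI}, and our induction is of the classical Lyusternik--Graves
type \cite{Gr}. What we add is that the contraction mechanism governs the least-squares sequence itself,
for unbounded $g'$ and with the parameters of \cite{LM}.

Section \ref{sec:lin} contains the linear estimate and Section \ref{sec:LS} the algorithm. Convergence is
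proved in Section \ref{sec:conv}. Section \ref{sec:comments} gives some consequences and discusses the
cost, and Section \ref{sec:concl} concludes.

\paragraph{Notations.}
We write $\|\cdot\|_2$ for the norm of $L^2(Q_T)$ or $L^2(\Omega)$, functions on $q_T$ being extended by
zero, $\|\cdot\|_\infty$ for the supremum norm, and $\|u\|_{H^1_0}=\|\partial_xu\|_2$. Thus
$\|u\|_2\le\|u\|_\infty\le\|u\|_{H^1_0}$ on $H^1_0(\Omega)$. For $A\in L^\infty(Q_T)$, we set
$L_A=\partial_t-\partial_{xx}+A$ and $L_A^\star=-\partial_t-\partial_{xx}+A$. Let
\[
W=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))\subset C([0,T];H^1_0(\Omega)).
\]
The map $z\mapsto(L_0z,z(0))$ is an isomorphism from $W$ onto $L^2(Q_T)\times H^1_0(\Omega)$. Multiplying
$L_0z$ by $-\partial_{xx}z$ gives $\frac{d}{dt}\|\partial_xz(t)\|_2^2\le\|L_0z(t)\|_2^2$, whence
\begin{equation}\label{energy}
\|z\|_\infty\le\|z(0)\|_{H^1_0}+\|L_0z\|_2\qquad\forall z\in W.
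\end{equation}

\section{A weighted controllability result for the heat equation with potential and source}
\label{sec:lin}

We take the weights of \cite{BEG,LM}. Let $\chi\in C^2(\overline\Omega)$ satisfy $0<\chi<1$ in $\Omega$,
$\chi=0$ on $\partial\Omega$ and $\chi'\ne0$ on $\overline\Omega\setminus\omega$. Let
$0<T_1<\min(\frac14,\frac{3T}8)$. For $s,\lambda\ge1$, let $\theta\in C^2([0,T))$ be increasing on
$[T-2T_1,T-T_1]$, independent of $s$ and $\lambda$ there, and such that
\[
\theta(t)=\begin{cases}
1+(1-4t/T)^{s\lambda^2e^{2\lambda}}&\text{on }[0,T/4],\\
1&\text{on }[T/4,T-2T_1],\\
(T-t)^{-1}&\text{on }[T-T_1,T).
\end{cases}
\]
We define
\[
\xi=\theta e^{\lambda(\chi+6)},\qquad
\varphi=\theta\big(\lambda e^{12\lambda}-e^{\lambda(\chi+6)}\big),\qquad
\rho=e^{s\varphi},\qquad\rho_0=\xi^{-3/2}\rho,
\]
and the constant, independent of $s$,
\begin{equation}\label{defc}
c=\|\varphi(\cdot,0)\|_\infty .
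\end{equation}
We have $\xi\ge e^{6\lambda}$. We also have $\varphi\ge\frac32\xi$, so that $\rho\ge(s\xi)^{3/2}$.
Consequently
\begin{equation}\label{weights}
s^{3/2}\le\rho_0\le e^{-9\lambda}\rho\le\tfrac18\rho .
\end{equation}
The factor $\frac18$ is what will allow us to keep the value of $s$ used in \cite{LM}.

Let $P_0$ be the space of smooth functions on $\overline{Q_T}$ vanishing on $\Sigma_T$. The following is
\cite[Theorem 2.5]{BEG}, from whose left-hand side we have dropped the gradient terms and a factor larger
than one in front of the initial term.

\begin{lemma}[\cite{BEG}]\label{carleman}
There exist $C_0,\lambda_1,s_0\ge1$ such that, for all $\lambda\ge\lambda_1$, $s\ge s_0$ and $q\in P_0$,
\[
\|\rho^{-1}(0)q(0)\|_2^2+s^3\lambda^4\|\rho_0^{-1}q\|_2^2
\le C_0\big(\|\rho^{-1}L_0^\star q\|_2^2+s^3\lambda^4\|\rho_0^{-1}q1_\omega\|_2^2\big).
\]
\end{lemma}

From now on $s\ge s_0$, and we fix
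\[
\lambda\ge\max(\lambda_1,C_0^{1/4}),\qquad K:=8\lambda^2 .
\]
The value of $\lambda$ chosen in \cite{LM} meets this requirement. Let $\HH(s)$ be the space of pairs
$(z,v)\in W\times L^2(q_T)$ such that
\[
\|(z,v)\|_s^2:=\|\rho z\|_2^2+\|\rho_0v\|_2^2+\|\rho_0L_0z\|_2^2<\infty .
\]
For such a pair $z(T)=0$, because $z\in C([0,T];L^2(\Omega))$ and $\rho\ge(T-t)^{-1}$ near $T$. By
\eqref{energy} and \eqref{weights},
\begin{equation}\label{sup}
\|z\|_\infty\le\|z(0)\|_{H^1_0}+s^{-3/2}\|(z,v)\|_s .
\end{equation}

\begin{prop}\label{linear}
Let $\|A\|_\infty\le s^{3/2}$, $\rho_0B\in L^2(Q_T)$ and $z_0\in H^1_0(\Omega)$. The problem
\begin{equation}\label{lin}
L_Az=v1_\omega+B,\qquad z(0)=z_0,\qquad (z,v)\in\HH(s)
\end{equation}
has solutions, and exactly one of them, called the \emph{minimal pair}, minimizes
\begin{equation}\label{J}
J(z,v)=\tfrac12\|\rho z\|_2^2+\tfrac12s^{-3}\lambda^{-4}\|\rho_0v\|_2^2 .
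\end{equation}
With $d:=\|\rho_0B\|_2+\lambda^2s^{3/2}e^{cs}\|z_0\|_2$, this pair satisfies
\begin{equation}\label{est}
\|\rho_0z\|_2\le\tfrac14s^{-3/2}d,\qquad\|(z,v)\|_s\le Kd .
\end{equation}
\end{prop}

\begin{proof}
Let $X=L^2(Q_T)\times L^2(q_T)$. For $q\in P_0$, set
\[
\TT_Aq=\big(\rho^{-1}L_A^\star q,\,-s^{3/2}\lambda^2\rho_0^{-1}q1_\omega\big)\in X,\qquad
\ell(q)=\int_{Q_T}Bq+\int_\Omega z_0\,q(0).
\]
We use the unknown $U=(\rho z,s^{-3/2}\lambda^{-2}\rho_0v)$, so that $J=\frac12\|U\|_X^2$. Problem
\eqref{lin} is equivalent to $U\in X$ and
\begin{equation}\label{weak}
(U,\TT_Aq)_X=\int_{Q_T}z\,L_A^\star q-\int_{q_T}vq=\ell(q)\qquad\forall q\in P_0 .
\end{equation}
Indeed, \eqref{lin} implies \eqref{weak} by integration by parts, since $z(T)=0$. Conversely, let
$U\in X$ satisfy \eqref{weak}. Then $h=v1_\omega+B-Az$ satisfies $\rho_0h\in L^2(Q_T)$. If $\bar z\in W$
solves $L_0\bar z=h$, $\bar z(0)=z_0$, then $z-\bar z$ is orthogonal to $L_0^\star q$ for every
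$q\in P_0$ with $q(T)=0$. These functions $L_0^\star q$ include all products $b(t)\sin(n\pi x)$ with $b$
smooth. Hence $z=\bar z$, and \eqref{lin} holds.

Since $C_0\le\lambda^4$, Lemma \ref{carleman} gives
\[
\|\rho_0^{-1}q\|_2\le s^{-3/2}\|\TT_0q\|_X,\qquad\|q(0)\|_2\le\lambda^2e^{cs}\|\TT_0q\|_X .
\]
By the first inequality and \eqref{weights},
$\|\TT_Aq-\TT_0q\|_X=\|\rho^{-1}Aq\|_2\le\frac18\|\TT_0q\|_X$. Therefore
\[
|\ell(q)|\le s^{-3/2}d\,\|\TT_0q\|_X\le2s^{-3/2}d\,\|\TT_Aq\|_X .
\]
By the Riesz theorem, \eqref{weak} has a solution $U$ in the closure of $\TT_AP_0$, with
$\|U\|_X\le2s^{-3/2}d$. Any other solution differs from $U$ by a vector orthogonal to this closure, so
$U$ is the unique solution of least norm.

We thus have $\|\rho z\|_2\le2s^{-3/2}d$ and $\|\rho_0v\|_2\le2\lambda^2d$. The first bound in
\eqref{est} follows from \eqref{weights}. For the second one, every solution of \eqref{lin} satisfies
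\begin{equation}\label{graph}
\|(z,v)\|_s\le\|\rho z\|_2+2\|\rho_0v\|_2+\|\rho_0B\|_2+s^{3/2}\|\rho_0z\|_2,
\end{equation}
and here the right-hand side is at most $(2+4\lambda^2+1+\frac14)d\le Kd$.
\end{proof}

\section{The least-squares algorithm}\label{sec:LS}

\subsection{The functional and the iterates}

Following \cite{LM}, let
\[
\A(s)=\{(y,f)\in\HH(s):y(0)=u_0\},\qquad\A_0(s)=\{(y,f)\in\HH(s):y(0)=0\}.
\]
Both are complete for the distance given by $\|\cdot\|_s$, since the states of a Cauchy sequence converge
in $W$. For $(y,f)\in\A(s)$, the residual and the least-squares functional are
\[
R(y,f)=L_0y+g(y)-f1_\omega,\qquad E(y,f)=\tfrac12\|\rho_0R(y,f)\|_2^2 .
\]
As $g$ is locally Lipschitz and $g(0)=0$, \eqref{weights} and \eqref{sup} show that $E$ is finite and
continuous on $\A(s)$. Its zeros are null controlled solutions of \eqref{NL}.

Fix $m\ge1$. The initial pair $(y_0,f_0)\in\A(s)$ is the minimal pair for $A=B=0$, $z_0=u_0$. Given
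$(y_k,f_k)\in\A(s)$ with $\|g'(y_k)\|_\infty\le s^{3/2}$, let $(Y_k,F_k)\in\A_0(s)$ be the minimal pair
for
\begin{equation}\label{newton}
L_0Y_k+g'(y_k)Y_k=F_k1_\omega+R(y_k,f_k),\qquad Y_k(0)=0,
\end{equation}
and set
\begin{equation}\label{algo}
(y_{k+1},f_{k+1})=(y_k,f_k)-\tau_k(Y_k,F_k),\qquad
\tau_k\in\operatorname*{argmin}_{\tau\in[0,m]}E\big((y_k,f_k)-\tau(Y_k,F_k)\big).
\end{equation}
We write $e_k=\|\rho_0R(y_k,f_k)\|_2=\sqrt{2E(y_k,f_k)}$. Proposition \ref{linear} and \eqref{sup} give
\begin{equation}\label{dir}
\|\rho_0Y_k\|_2\le\tfrac14s^{-3/2}e_k,\qquad\|(Y_k,F_k)\|_s\le Ke_k,\qquad
\|Y_k\|_\infty\le Ks^{-3/2}e_k .
\end{equation}

\subsection{Effect of one step on the residual}

For $M\in[0,\infty]$, we denote the modulus of continuity of $g'$ on $[-M,M]$ by
\[
\varpi_M(h)=\sup\{|g'(a)-g'(b)|:\ |a|,|b|\le M,\ |a-b|\le h\}.
\]
Under \eqref{Hp}, we have $\varpi_M(h)\le[g']_ph^p$ for every $M$.

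\begin{lemma}\label{step}
Let $(Y_k,F_k)\in\A_0(s)$ solve \eqref{newton} and let $\tau\ge0$. If $|y_k|\le M$ and
$|y_k-\tau Y_k|\le M$, then
\[
\big|R\big((y_k,f_k)-\tau(Y_k,F_k)\big)-(1-\tau)R(y_k,f_k)\big|
\le\tau\,\varpi_M(\tau\|Y_k\|_\infty)\,|Y_k|\quad\text{a.e. in }Q_T .
\]
\end{lemma}

\begin{proof}
By \eqref{newton}, the left-hand side equals $|g(y_k-\tau Y_k)-g(y_k)+\tau g'(y_k)Y_k|$. Apply the mean
value theorem.
\end{proof}

\section{Convergence of the algorithm}\label{sec:conv}

The only condition that we need on $s$ is
\begin{equation}\label{cond}
|g'|\le s^{3/2}\ \text{ on }[-M,M],\qquad\text{where }M:=Ne^{cs},\quad N:=13m\lambda^4\|u_0\|_{H^1_0}.
\end{equation}
It implies $\varpi_M\le2s^{3/2}$.

\begin{prop}\label{decay}
Under \eqref{cond}, the sequence \eqref{algo} is well defined and, for every $k\ge0$,
\begin{gather}
\|y_k\|_\infty+2mKs^{-3/2}e_k\le M,\label{inv}\\
e_{k+1}\le\tfrac14s^{-3/2}\varpi_M(Ks^{-3/2}e_k)\,e_k\le\tfrac12e_k .\label{half}
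\end{gather}
\end{prop}

\begin{proof}
Let $d_0=\lambda^2s^{3/2}e^{cs}\|u_0\|_2$. By \eqref{sup} and \eqref{est},
$\|y_0\|_\infty\le9\lambda^4e^{cs}\|u_0\|_{H^1_0}\le M$. Hence
\[
e_0=\|\rho_0g(y_0)\|_2\le s^{3/2}\|\rho_0y_0\|_2\le d_0/4 .
\]
Thus $2mKs^{-3/2}e_0\le4m\lambda^4e^{cs}\|u_0\|_2$, and \eqref{inv} holds for $k=0$.

Assume \eqref{inv} for some $k$. Then $\|g'(y_k)\|_\infty\le s^{3/2}$, so $(Y_k,F_k)$ is defined, and
$|y_k-Y_k|\le M$ by \eqref{dir} and \eqref{inv}. The step $\tau_k$ does at least as well as $\tau=1$, so
Lemma \ref{step} gives $e_{k+1}\le\varpi_M(\|Y_k\|_\infty)\|\rho_0Y_k\|_2$. With \eqref{dir}, this is
\eqref{half}. Finally,
\[
\|y_{k+1}\|_\infty+2mKs^{-3/2}e_{k+1}\le\|y_k\|_\infty+mKs^{-3/2}e_k+mKs^{-3/2}e_k\le M.\qedhere
\]
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{main}
Let $g\in C^1(\R)$ with $g(0)=0$, let $u_0\in H^1_0(\Omega)$, and let $s\ge s_0$ satisfy \eqref{cond}.
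This is the case if \eqref{H2} holds with $c\beta^{2/3}<1$ and
\begin{equation}\label{sstar}
s\ge\frac{\alpha^{2/3}+\beta^{2/3}\ln(1+N)}{1-c\beta^{2/3}} .
\end{equation}
Then the sequence \eqref{algo}, built with the cost \eqref{J}, converges in $\A(s)$ to a solution $(y,f)$
of \eqref{NL} with $y(T)=0$. The errors $\delta_k=\|(y,f)-(y_k,f_k)\|_s$ satisfy
\begin{equation}\label{rates}
\delta_k\le2mKe_0\,2^{-k},\qquad\delta_{k+1}\le\tfrac32mK\,\varpi_M(3K\delta_k)\,\delta_k
\qquad\forall k\ge0 .
\end{equation}
The convergence is thus at least linear from the start, and asymptotically superlinear. If moreover
\eqref{Hp} holds, it is of order at least $1+p$:
\[
\delta_{k+1}\le\tfrac12m(3K)^{1+p}[g']_p\,\delta_k^{1+p}\qquad\forall k\ge0 .
\]
\end{theorem}

\begin{proof}
Since $\psi(M)^{2/3}\le\alpha^{2/3}+\beta^{2/3}(\ln(1+N)+cs)$, conditions \eqref{H2} and \eqref{sstar}
imply \eqref{cond}.

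By \eqref{dir} and \eqref{half}, $\sum_{j\ge k}\tau_j\|(Y_j,F_j)\|_s\le2mKe_k$. The sequence therefore
has a limit $(y,f)\in\A(s)$, and $\delta_k\le2mKe_k\le2mKe_0\,2^{-k}$. By continuity $E(y,f)=0$, so
$(y,f)$ solves \eqref{NL}, and $y(T)=0$ because $(y,f)\in\HH(s)$.

By \eqref{sup} and \eqref{inv}, $|y|\le M$, and so $|g(y_k)-g(y)|\le s^{3/2}|y_k-y|$. It follows that
\[
e_k=\big\|\rho_0\big(R(y_k,f_k)-R(y,f)\big)\big\|_2\le3s^{3/2}\delta_k .
\]
Inserting this bound and $\delta_{k+1}\le2mKe_{k+1}$ into \eqref{half} gives the second inequality in
\eqref{rates}. Finally, $\varpi_M(h)\to0$ as $h\to0$, and $\varpi_M(h)\le[g']_ph^p$ under \eqref{Hp}.
\end{proof}

\begin{remark}\label{rem:s}
The parameter $s=\max(C(p)\psi(M_0)^{2/3},s_0)$ of Theorem \ref{thLM} satisfies \eqref{cond}. In
\cite{LM}, $M_0$ is the least solution of $\Gamma(1+M_0)^{2cC(p)\beta^{2/3}}\le M_0$, where $\Gamma$ is a
sufficiently large constant depending on the data, which is not made explicit. Any
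$\Gamma\ge Ne^{c(s_0+C(p)\alpha^{2/3})}$ will do. Indeed,
$s\le s_0+C(p)\alpha^{2/3}+C(p)\beta^{2/3}\ln(1+M_0)$, so that
\[
M=Ne^{cs}\le\Gamma(1+M_0)^{cC(p)\beta^{2/3}}\le M_0,\qquad\psi(M)\le\psi(M_0)\le s^{3/2}.
\]
Theorem \ref{thLM} follows.
\end{remark}

\section{Comments}\label{sec:comments}

\paragraph{The role of the line search.}
We used only that $\tau_k\in[0,m]$ and that $\tau_k$ does no worse than $\tau=1$. Theorem \ref{main}
therefore holds for the undamped Newton method $\tau_k\equiv1$ too. For the optimal steps, Lemma
\ref{step} with $\tau=\tau_k$, \eqref{dir} and \eqref{half} give
\[
|1-\tau_k|\le\tfrac m2\,s^{-3/2}\,\varpi_M(mKs^{-3/2}e_k)\qquad\text{whenever }e_k\neq0 .
\]
Under \eqref{cond}, either the algorithm reaches a solution in finitely many steps or $\tau_k\to1$. This
limit was obtained in \cite{LM} for $p>0$.

\paragraph{Small data without a growth condition.}
Let $g\in C^1(\R)$ be arbitrary with $g(0)=0$, and fix $s\ge s_0$ such that $|g'|\le s^{3/2}$ on
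$[-1,1]$. Then \eqref{cond} holds as soon as $13m\lambda^4e^{cs}\|u_0\|_{H^1_0}\le1$. The algorithm thus
converges for small data, a point left open in \cite[Section 5]{LM}.

\paragraph{The scaling of the cost.}
The variational problem \cite[(20)]{LM} is \eqref{weak} with $U$ sought in the closure of $\TT_AP_0$. It
therefore produces the minimizer of \eqref{J}. However, \cite[Theorem 2]{LM} is stated for
\[
\widetilde J(z,v)=\tfrac12\|\rho z\|_2^2+\tfrac12\|\rho_0v\|_2^2,
\]
and asserts for $z_0=0$ that $\|\rho z\|_2+\|\rho_0v\|_2\le Cs^{-3/2}\|\rho_0B\|_2$. No choice of control
achieves this for large $s$. Take $A=0$, $q=e^{\pi^2t}\sin(\pi x)$ and $B=\rho_0^{-2}q$. Since
$L_0^\star q=0$, \eqref{weak} yields
\[
\|\rho_0B\|_2^2=-\int_{q_T}vq\le\|\rho_0v\|_2\,\|\rho_0B\|_2,
\]
so $\|\rho_0v\|_2\ge\|\rho_0B\|_2$. The proof in \cite{LM} uses the gain $s^{-3/2}$ on the state, and
\eqref{J} is the cost that provides it.

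\paragraph{The algorithm with the unscaled cost.}
If $\widetilde J$ is used nonetheless, the induction of Proposition \ref{decay} still works once the
trial step $\tau=1$ is replaced by a smaller fixed one. As in \cite{LM}, the H\"older condition then
enters the proof of convergence.

\begin{theorem}\label{unscaled}
Let $g\in C^1(\R)$ with $g(0)=0$ and let $u_0\in H^1_0(\Omega)$. Define all the minimal pairs of the
algorithm with $\widetilde J$ instead of $J$. Assume \eqref{Hp} and one of the following:
\begin{itemize}
\item[(a)] $p\in(0,1]$, \eqref{H2} holds with $2c\beta^{2/3}<1$, and $s$ is large enough in terms of the
data;
\item[(b)] $p=0$, $s\ge\max(\|g'\|_\infty^{2/3},s_0)$, and $\lambda$ is so large that
$32\lambda^2e^{-9\lambda}\|g'\|_\infty\le1$.
\end{itemize}
Then the sequence \eqref{algo} converges in $\A(s)$ to a null controlled solution of \eqref{NL}, at least
linearly and with order at least $1+p$.
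\end{theorem}

\begin{proof}
Let $\varepsilon=Ke^{-9\lambda}\le1$. The solutions of \eqref{weak} form a closed affine subspace of $X$,
so $\widetilde J$ has a unique minimizer $(\tilde z,\tilde v)$ among the solutions of \eqref{lin}.
Comparison with the pair of Proposition \ref{linear} gives
$2\widetilde J(\tilde z,\tilde v)\le K^2d^2$. By \eqref{weights}, \eqref{graph} and \eqref{sup},
\begin{equation}\label{est2}
\|\rho_0\tilde z\|_2\le\varepsilon d,\qquad\|(\tilde z,\tilde v)\|_s\le4Ks^{3/2}d,\qquad
\|\tilde z\|_\infty\le\|z_0\|_{H^1_0}+4Kd .
\end{equation}
Let $D=\lambda^2s^3e^{cs}\|u_0\|_2$. Define $\tau\in(0,1]$ by $1/\tau=1+4KD(2[g']_p)^{1/p}$ in case (a),
and $\tau=1$ in case (b). In both cases $\varepsilon[g']_p(4K\tau D)^p\le\frac12$. Set
\[
\widetilde M=\|u_0\|_{H^1_0}+4KD+8mKD/\tau .
\]
Then $|g'|\le s^{3/2}$ on $[-\widetilde M,\widetilde M]$. This is clear in case (b). In case (a),
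$\widetilde M=O(s^6e^{2cs})$, so $\psi(\widetilde M)^{2/3}\le2c\beta^{2/3}s+O(\ln s)\le s$ for large $s$.

We claim that, for all $k$,
\begin{equation}\label{inv2}
e_k\le D,\qquad\|y_k\|_\infty+8mKe_k/\tau\le\widetilde M .
\end{equation}
For $k=0$, \eqref{est2} gives $\|y_0\|_\infty\le\|u_0\|_{H^1_0}+4KD$, and then
$e_0\le s^{3/2}\|\rho_0y_0\|_2\le D$. Assume \eqref{inv2} for some $k$. Then $(Y_k,F_k)$ is defined, and
Lemma \ref{step} with $M=\infty$ and \eqref{est2} give
\begin{equation}\label{damped}
e_{k+1}\le\big(1-\sigma+\sigma\varepsilon[g']_p(4K\sigma e_k)^p\big)e_k\qquad\forall\sigma\in(0,1].
\end{equation}
The choice $\sigma=\tau$ yields $e_{k+1}\le(1-\tau/2)e_k$. Thus $8mKe_k/\tau$ decreases by at least
$4mKe_k$, while $\|y_k\|_\infty$ increases by at most $m\|Y_k\|_\infty\le4mKe_k$. This proves
\eqref{inv2} for $k+1$.

Summing the geometric series as in the proof of Theorem \ref{main}, we obtain a limit $(y,f)\in\A(s)$
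with $E(y,f)=0$, $|y|\le\widetilde M$, and
\[
\delta_k\le8mKs^{3/2}e_k/\tau,\qquad e_k\le3s^{3/2}\delta_k .
\]
The convergence is therefore at least linear, and \eqref{damped} with $\sigma=1$ gives the order $1+p$.
\end{proof}

In \cite{LM}, $\beta>0$ when $p>0$, so taking $M_0$ large amounts to taking $s$ large. Case (a) is
therefore Theorem \ref{thLM} for the printed cost and $p>0$. We do not know whether the condition on
$\lambda$ in case (b) can be removed. With the cost \eqref{J}, no such condition arises.

\section{Conclusions}\label{sec:concl}

With the cost \eqref{J}, the convergence of the least-squares sequence reduces to the single condition
\eqref{cond}, under which each step halves the residual. The growth hypothesis \eqref{H2} serves only to
verify this condition, and $c\beta^{2/3}<1$ is enough for that. The H\"older hypothesis serves only to
quantify the superlinear rate. The restriction to one space dimension comes from the bound
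\eqref{energy}. In higher dimensions an $L^2$ residual no longer controls the supremum of the Newton
direction, and we have not addressed that case.

\end{document}
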